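# Rotation autoregressions on the sphere: the exact threshold for a constant angle and a lower bound for all filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franchi and Truquet introduced a time series on the unit sphere of $\mathbb R^3$ with a von Mises–Fisher conditional distribution, whose mean direction is an infinite composition of rotations of past observations. For a constant rotation angle $\theta$, they construct the process when $\cos\theta>7/8$. We show that, for any concentration $\kappa>0$, it exists if and only if $\cos\theta\ge 1-e^{2J(\kappa)}/2$, where $J(\kappa)$ is an explicit integral. On the boundary, the composition is understood as a limit in probability. On and beyond the boundary, the recursion has a Lyapunov exponent $\lambda\ge0$, and the smallest mean square error with which $n$ observations can recover the mean direction has exact order $\lambda+n^{-1/2}$, with constants depending only on $\kappa$. For arbitrary sequences of angles, we prove that the constant $8$ in the original summability condition can be replaced by any number above $2e^{-2J(\kappa)}\in(8/e^2,2)$, and by no number below this value.

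## 1 Introduction

In an observation-driven model, the parameter of the conditional distribution is updated from its previous value and the last observation. Such a model defines a chain with complete connections when the parameter can be written as a function of past observations, a property known as invertibility. Franchi and Truquet (2023) use this link to construct ergodic time series on compact spaces. Their examples on the simplex and the hypercube have a latent recursion that is linear after a change of variable. Their main example on the sphere does not: the new mean direction is obtained by rotating the last observation around the previous mean direction. Their Proposition 3.6 constructs this process, with an angle $\theta_i$ at lag $i$, provided that

$$\sum_{k\ge1}\gamma^{k/2}\prod_{i=1}^k(1-\cos\theta_i)^{1/2}<\infty\tag{1.1}$$

holds with $\gamma=8$. For a constant angle, this allows rotations of up to about $29^\circ$. We determine how far this result can be improved.

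Invertibility is usually obtained from Lipschitz constants of the updating maps. See Bougerol (1993), Straumann and Mikosch (2006), Wintenberger (2013) and Blasques et al. (2018). The resulting conditions are sufficient, and their multi-step versions are rarely explicit. For the present model, the best one-step Lipschitz constant gives $\theta<60^\circ$.

Chan and Tong (2010) study a local notion of invertibility, based on a Lyapunov exponent along the true trajectory. The closest converse result we know is that of Sorokin (2011). For the scalar EGARCH and VGARCH models, he shows that the sign of this exponent decides whether the recursive filter is consistent. He leaves aside the case of a zero exponent, and asks whether some other function of the past could recover the latent variable when the recursion fails. Doukhan and Truquet (2026) show, for scalar autoregressions, that a positive exponent prevents trajectories with common innovations from synchronizing.

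For the model on the sphere with a constant angle, we compute the exponent explicitly and prove that the process exists exactly when it is nonpositive. The necessity follows from a lower bound that applies to every function of the observations. This bound is sharp up to constants, uniformly in the sample size and in the distance beyond the threshold. Our sufficient condition also covers nonconstant angles, for which no finite-dimensional Markov representation is available in general.

Section 2 treats arbitrary angles. Section 3 contains the lower bound and the exact threshold for a constant angle. Section 4 concludes, and all proofs are collected in Section 5.

## 2 Construction of ergodic processes for arbitrary angles

### 2.1 The model

Let $\sigma$ be the uniform probability measure on the unit sphere $\mathcal S^2$, and let $|\cdot|$ be the Euclidean norm. We fix $\kappa>0$. The von Mises–Fisher density with mean direction $v\in\mathcal S^2$, with respect to $\sigma$, is

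$$f_v(y)=\frac{\kappa}{\sinh\kappa}\,e^{\kappa\langle v,y\rangle}.$$

Let $\mathcal R_{u,\theta}$ be the rotation with axis $u$ and angle $\theta$. Given angles $(\theta_i)_{i\geq 1}$ and a process $(Y_t)_{t\in\mathbb Z}$ on $\mathcal S^2$, set

$$g_{i,y}(u)=\mathcal R_{u,\theta_i}\,y,\qquad G_{t,k}=g_{1,Y_{t-1}}\circ\cdots\circ g_{k,Y_{t-k}},\qquad r_i=2(1-\cos\theta_i).$$

We write $Y_{t-1}^-=(Y_{t-1},Y_{t-2},\ldots)$ and fix a starting axis $s\in\mathcal S^2$. The process is called a *solution* if, for every $t$,

$$v_t=\lim_{k\to\infty}G_{t,k}(s)\ \text{ exists in probability, and }\ \mathbb P(Y_t\in dy\mid Y_{t-1}^-)=f_{v_t}(y)\,\sigma(dy).\tag{2.1}$$

Our conditions involve the number

$$J(\kappa)=\int_0^1\frac{\sinh(\kappa u)}{(1+u)\sinh\kappa}\,du .$$

By convexity of $\sinh$, we have $0<J(\kappa)<1-\log2$. The two bounds are the limits of $J(\kappa)$ as $\kappa\to\infty$ and $\kappa\to0$, respectively.

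### 2.2 A sufficient condition with the optimal constant

**Theorem 2.1.** *Suppose that*

$$\limsup_{k\to\infty}\frac1k\sum_{i=1}^k\log r_i<2J(\kappa).\tag{2.2}$$

*Then (2.1) has a stationary solution, which is unique in distribution and ergodic. The limit $v_t$ exists almost surely and does not depend on $s$. Moreover, $\mathbb E|G_{t,k}(s)-v_t|\le Cb^k$ for some $C<\infty$ and $b<1$.*

**Corollary 2.2.** *Set $\gamma_\kappa=2e^{-2J(\kappa)}\in(8/e^2,2)$.*

1. *If (1.1) holds for some $\gamma>\gamma_\kappa$, then the conclusions of Theorem 2.1 hold.*
2. *For every $0<\gamma<\gamma_\kappa$, there is a constant sequence of angles that satisfies (1.1) and for which (2.1) has no solution.*

**Note.** Our uniqueness proof shows that two solutions have equivalent distributions on the future. Likelihood arguments of this kind are due to Johansson and Öberg (2003); see also Gallesco, Gallo and Takahashi (2018). The ingredient specific to the sphere is Lemma 5.2, which gives a contraction estimate valid whatever the actual mean directions of the observations.

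## 3 The observation-driven model with a constant angle

In this section $\theta_i=\theta\in(0,\pi]$ for all $i$. We write

$$g_y(u)=\mathcal R_{u,\theta}\,y,\qquad r=2(1-\cos\theta),\qquad \lambda=\tfrac12\log r-J(\kappa).$$

The proofs show that $\lambda$ is the exponential growth rate of a tangent vector along the true trajectory.

### 3.1 The limit of uniform contraction

Let $d_m$ be the supremum, over $y_1,\ldots,y_m\in\mathcal S^2$, of the diameter of $g_{y_1}\circ\cdots\circ g_{y_m}(\mathcal S^2)$.

**Proposition 3.1.** *If $\theta<\pi/3$, then $d_m\le2r^{m/2}$. If $\theta=\pi/3$, then $d_m\sim4/\sqrt m$. If $\theta>\pi/3$, then $d_m\ge4\sqrt{r-1}/r$ for all $m$.*

**Note.** Any mapping $v$ on sequences that satisfies $v(y_1,y_2,\ldots)=g_{y_1}(v(y_2,\ldots))$ is onto, so its variation of order $m$ equals $d_m$. Hence Assumption H3 of Franchi and Truquet, the summability of these variations, holds exactly when $\theta<\pi/3$. For $\theta>\pi/3$, no such mapping is even continuous.

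### 3.2 A lower bound for all filters

Suppose now that the mean direction is allowed to be latent. Consider a process $((v_t,Y_t))_{t\in\mathbb Z}$ such that

$$v_{t+1}=g_{Y_t}(v_t),\qquad \mathbb P\big(Y_t\in dy\mid (v_j,Y_{j-1})_{j\le t}\big)=f_{v_t}(y)\,\sigma(dy).\tag{3.1}$$

The rotation $\mathcal R_{v,\theta}$ preserves the density $f_v$. Therefore $(v_t)$ is a Markov chain with transition density $f_v(v')$, and $Y_t=\mathcal R_{v_t,-\theta}\,v_{t+1}$. This transition density is symmetric and bounded away from zero. By Doeblin's theorem, (3.1) determines a unique distribution for every $\theta$. The process is stationary and ergodic, and $v_t$ has law $\sigma$.

The smallest mean square error for recovering the mean direction from $n$ observations is

$$\mathcal E_n=\mathbb E\big|v_n-\mathbb E[v_n\mid Y_0,\ldots,Y_{n-1}]\big|^2 .$$

By stationarity and martingale convergence, $\mathcal E_n$ decreases to $\mathcal E_\infty=\mathbb E|v_0-\mathbb E[v_0\mid Y_{-1}^-]|^2$.

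**Theorem 3.2.** *There are constants $c,C>0$, depending only on $\kappa$, with the following property. For every $\theta$ such that $\lambda\ge0$ and every $n\ge1$, the process (3.1) satisfies*

$$c\,(\lambda+n^{-1/2})\ \le\ \mathcal E_n\ \le\ \mathbb E|v_n-G_{n,n}(s)|^2\ \le\ C\,(\lambda+n^{-1/2}).$$

*In particular, $c\lambda\le\mathcal E_\infty\le C\lambda$.*

**Notes.**

1. Throughout the region $\lambda\ge0$, the plain recursion started at an arbitrary axis is within a constant factor of the Bayes filter.
2. Set $m_\kappa=\coth\kappa-1/\kappa$. The conditional mean of $Y_n$ in (3.1) is $m_\kappa v_n$, so the optimal forecast of $Y_n$ from $n$ observations has mean square error $1-m_\kappa^2+m_\kappa^2\mathcal E_n$. The theorem thus gives the exact order of the excess forecasting error.

### 3.3 The exact threshold

**Theorem 3.3.** *For a constant angle, (2.1) has a solution if and only if $\lambda\le0$, that is,*

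$$\cos\theta\ \ge\ 1-\tfrac12e^{2J(\kappa)}.\tag{3.2}$$

*The solution is then unique in distribution, stationary and ergodic. The convergence in (2.1) is almost sure when $\lambda<0$, and holds in $\mathbb L^2$ when $\lambda=0$. When $\lambda>0$, there is no process satisfying (3.1) in which $v_t$ is a measurable function of $Y_{t-1}^-$.*

**Note.** The critical angle always exceeds $60^\circ$, and tends to this value as $\kappa\to\infty$. It is about $83.0^\circ$ for $\kappa=1$, and tends to $\arccos(1-e^2/8)\approx85.6^\circ$ as $\kappa\to0$.

## 4 Conclusion

For a constant angle, the method of summable variations reaches every angle below $60^\circ$. The model itself exists up to the larger angle given by (3.2), with a mean direction that is a discontinuous function of the past. Beyond that angle the latent process is still ergodic, but even the infinite past leaves an error proportional to $\lambda$.

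Two boundary questions are not settled here. We do not know whether (1.1) with $\gamma=\gamma_\kappa$ suffices for nonconstant angles. For the critical constant angle, we have not proved that the convergence in (2.1) is almost sure.

## 5 Proofs of the results

### 5.1 Two lemmas

**Lemma 5.1.** *Let $u,u'\in\mathcal S^2$, $x=|u-u'|^2/4$ and $r=2(1-\cos\theta)$. There is a unit vector $\nu$, which is a measurable function of $(u,u',\theta)$, such that for all $y\in\mathcal S^2$,*

$$\tfrac14|\mathcal R_{u,\theta}y-\mathcal R_{u',\theta}y|^2=rx\Big(1-\frac{rx}4\Big)\big(1-\langle\nu,y\rangle^2\big).$$

*Proof.* Represent the rotations by the unit quaternions $\mathfrak q=\cos(\theta/2)+\sin(\theta/2)u$ and $\mathfrak q'=\cos(\theta/2)+\sin(\theta/2)u'$. The rotation $\mathcal R_{u,\theta}^{-1}\mathcal R_{u',\theta}$ is represented by $\bar{\mathfrak q}\mathfrak q'$, whose real part is

$$\cos^2(\theta/2)+\sin^2(\theta/2)\langle u,u'\rangle=1-rx/2.$$

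Its vector part $N$ therefore satisfies $|N|^2=rx(1-rx/4)$. A rotation with vector part $N$ moves $y$ by the distance $2|N\times y|$. Take $\nu=N/|N|$, or any fixed unit vector if $N=0$. ∎

The distance between two trajectories thus follows a logistic map with a random multiplier. Such maps with i.i.d. multipliers were studied by Athreya and Dai (2000). Our multipliers are not i.i.d., but the next lemma dominates them by a single distribution.

Let $U$ have density $\kappa e^{\kappa u}/(2\sinh\kappa)$ on $[-1,1]$, let $\varphi$ be an independent uniform angle, and set

$$\Lambda=\sin^2\varphi+U^2\cos^2\varphi .$$

If $Y$ has density $f_v$ and $\nu$ is a unit vector orthogonal to $v$, then $(\langle v,Y\rangle,\,1-\langle\nu,Y\rangle^2)$ has the law of $(U,\Lambda)$.

**Lemma 5.2.** *If $Y$ has density $f_v$ and $\nu$ is any unit vector, then $1-\langle\nu,Y\rangle^2$ is stochastically dominated by $\Lambda$. Moreover,*

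$$\mathbb E\log\Lambda=-2J(\kappa),\qquad\mathbb E\Lambda^{-1/4}<\infty,\qquad\mathbb E(|U|/\Lambda)^{1/2}<1 .$$

*Proof.* Set $\tau=\langle\nu,v\rangle$. Integrating over the longitude around $\nu$ shows that $|\langle\nu,Y\rangle|$ has density

$$h_\tau(w)=\frac\kappa{\sinh\kappa}\cosh(\kappa\tau w)\,I_0\big(\kappa\sqrt{1-\tau^2}\sqrt{1-w^2}\big),\qquad0\le w\le1,$$

where $I_0$ is the modified Bessel function. The power series of $I_0$ has nonnegative coefficients, so $t\mapsto\log I_0(e^t)$ is convex. Hence $z\mapsto I_0(\kappa' z)/I_0(\kappa z)$ is nonincreasing whenever $0\le\kappa'\le\kappa$. It follows that $h_\tau/h_0$ is nondecreasing in $w$. So $|\langle\nu,Y\rangle|$ is stochastically smallest when $\tau=0$, which is the first claim. Since $h_0$ is bounded, $\mathbb E\Lambda^{-1/4}<\infty$.

Two classical integrals over $\varphi$ give

$$\mathbb E[\log\Lambda\mid U]=2\log\frac{1+|U|}2,\qquad\mathbb E[\Lambda^{-1}\mid U]=\frac1{|U|}.$$

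The distribution function of $|U|$ is $\sinh(\kappa u)/\sinh\kappa$, so an integration by parts yields $\mathbb E\log\Lambda=-2J(\kappa)$. Finally, $|U|/\Lambda$ has mean one and is not constant. The last claim follows from Jensen's inequality. ∎

### 5.2 Proof of Theorem 2.1

If some $r_i$ vanishes, then $G_{t,k}(s)$ depends neither on $k\ge i$ nor on $s$. The model is then Markov of finite order with a transition density bounded below, and Doeblin's theorem gives the result. We now assume that all $r_i$ are positive.

**Contraction.** Call a process $(Y_t)$ *admissible* for a filtration $(\mathcal F_t)$ if it is adapted and if, given $\mathcal F_{t-1}$, the variable $Y_t$ has density $f_{\bar v_t}$ for some $\mathcal F_{t-1}$-measurable direction $\bar v_t$.

Consider such a process, and let $u,u'$ be $\mathcal F_{t-k-1}$-measurable points of $\mathcal S^2$. Apply the maps composing $G_{t,k}$ to $u$ and $u'$ one at a time. When $g_{i,Y_{t-i}}$ is applied, the vector $\nu$ of Lemma 5.1 is $\mathcal F_{t-i-1}$-measurable. Lemmas 5.1 and 5.2 then give, for $q>0$,

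$$\mathbb E|G_{t,k}(u)-G_{t,k}(u')|^{2q}\le4^q\,(\mathbb E\Lambda^q)^k\prod_{i=1}^kr_i^q .$$

As $q\downarrow0$, we have $(\mathbb E\Lambda^q)^{1/q}\to e^{-2J(\kappa)}$. By (2.2), the right-hand side decays geometrically for some $q\le1/2$. Since all distances are at most $2$, we obtain

$$\mathbb E|G_{t,k}(u)-G_{t,k}(u')|\le Cb^k,\tag{5.1}$$

where $C$ and $b<1$ depend only on $\kappa$ and the angles.

For $m\ge k$, we can write $G_{t,m}(s)=G_{t,k}(u)$ with $u$ measurable with respect to $\mathcal F_{t-k-1}$. Hence

$$\mathbb E|G_{t,m}(s)-G_{t,k}(s)|\le Cb^k,\qquad m\ge k.\tag{5.2}$$

For every admissible process, and in particular for every solution, $G_{t,k}(s)$ therefore converges almost surely, with the stated $\mathbb L^1$ rate. By (5.1), the limit does not depend on $s$.

**Existence.** Let $\pi_l$ be the stationary law of the Markov model of order $l$ with mean direction $G_{t,l}(s)$. By compactness, a subsequence of $(\pi_l)$ converges weakly to a stationary law $\pi$. Inequality (5.2) holds under each $\pi_l$, and its integrand is continuous, so it also holds under $\pi$. Thus $G_{t,k}(s)$ converges $\pi$-almost surely to some $v_t$.

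Let $\phi$ be continuous on $\mathcal S^2$, and let $H$ be a continuous function of finitely many coordinates of $Y_{t-1}^-$. The map $v\mapsto\int\phi f_v\,d\sigma$ is Lipschitz. For $l\ge k$, (5.2) therefore gives

$$\Big|\mathbb E_{\pi_l}\Big[H\Big(\phi(Y_t)-\int\phi f_{G_{t,k}(s)}\,d\sigma\Big)\Big]\Big|\le C_{\phi,H}\,b^k .$$

Let $l\to\infty$ along the subsequence, and then let $k\to\infty$. This proves (2.1) under $\pi$.

**Uniqueness and ergodicity.** Let $Y$ and $Y'$ be independent stationary solutions, with laws $\pi$ and $\pi'$. For each $t\ge0$, the shifted sequence $(\theta_{t+i})_{i\ge1}$ also satisfies (2.2). By the contraction step,

$$u_t=\lim_{k\to\infty}g_{t+1,Y_{-1}}\circ\cdots\circ g_{t+k,Y_{-k}}(s)$$

exists almost surely, and $v_t=G_{t,t}(u_t)$. Define $u_t'$ in the same way from $Y'$.

Condition on the two pasts before time $0$. The Kullback–Leibler divergence $\mathrm{KL}(f_v\|f_{v'})$ is at most $\kappa|v-v'|$. By the chain rule, the expected divergence between the conditional laws of $(Y_0,\ldots,Y_{n-1})$ and $(Y'_0,\ldots,Y'_{n-1})$ is at most

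$$\kappa\sum_{t=0}^{n-1}\mathbb E|G_{t,t}(u_t)-G_{t,t}(u_t')|\le\frac{\kappa C}{1-b}.$$

Here both maps $G_{t,t}$ are built from $Y$, and we used (5.1) with the filtration of $Y$ enlarged by the independent process $Y'$. By convexity, the same bound holds for the unconditional laws, for every $n$. Hence $\pi\ll\pi'$ on the $\sigma$-field $\mathcal G$ generated by the coordinates $t\ge0$.

Let $I$ be a shift-invariant event with $\pi(I)>0$. Up to $\pi$-null sets, $I$ belongs to $\mathcal G$ and to the $\sigma$-field generated by $Y_{t-1}^-$, for every $t$. Thus $\pi(\cdot\mid I)$ is also a stationary solution. So $\pi\ll\pi(\cdot\mid I)$ on $\mathcal G$, which forces $\pi(I)=1$. Every stationary solution is therefore ergodic. Two distinct ergodic laws are mutually singular on $\mathcal G$, so $\pi=\pi'$. ∎

### 5.3 Proof of Proposition 3.1

By Lemma 5.1, one step sends $x=|u-u'|^2/4$ to at most $F(x)=rx(1-rx/4)$, with equality when $y\perp\nu$.

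If $r\le1$, then $F$ is increasing on $[0,1]$, so $d_m^2/4$ is the $m$-th iterate of $F$ at $1$. This is at most $r^m$. For $r=1$, the iterates tend to zero and $1/F(x)=1/x+1/(4-x)$, so the $m$-th iterate is equivalent to $4/m$.

If $r>1$, then $4(r-1)/r^2\in(0,1]$ is a fixed point of $F$. Start from two points at the corresponding distance and choose $y\perp\nu$ at every step. Their distance remains $4\sqrt{r-1}/r$. ∎

### 5.4 Proof of Theorem 3.2

We assume $\lambda\ge0$, so that $1<r\le4$. Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$.

The lower bound uses times at which a short arc of initial directions has been stretched to macroscopic length with bounded distortion. This idea comes from the theory of hyperbolic times (Alves, Bonatti and Viana, 2000) and of smooth conditional measures on unstable manifolds (Ledrappier and Young, 1988). What we need in addition is a count of these times that remains sharp as $\lambda\downarrow0$.

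**Step 1. An auxiliary random walk.** Let $(a_t)_{t\ge0}$ be i.i.d. positive variables with $a_t^2$ distributed as $r\Lambda$. Then $a_t\le2$ and $\mathbb E\log a_t=\lambda$. Set

$$\ell_t=a_0\cdots a_{t-1},\qquad L_t=\max_{0\le j\le t}\ell_j,\qquad\rho_t=\frac{\ell_t}{L_t},\qquad w_t=\log\frac{L_t}{L_{t-1}},$$

with $\ell_0=1$. Note that $0\le w_t\le\log2$.

Write $\log\ell_t=\lambda t+Z_t$. The centered random walk $Z$ has a nondegenerate step distribution with finite variance, which depends only on $\kappa$. By Doob's inequality,

$$\max(\lambda n,\ \mathbb EZ_n^+)\le\mathbb E\log L_n\le\lambda n+2(\mathbb EZ_n^2)^{1/2}.$$

Setting $\Phi(n)=\lambda n+\sqrt n$ and using the central limit theorem for $\mathbb EZ_n^+$, we get

$$c\,\Phi(n)\le\mathbb E\log L_n\le C\,\Phi(n).\tag{5.3}$$

Next, $\rho_{t+1}=\min(1,a_t\rho_t)$ and $w_{t+1}=\log^+(a_t\rho_t)$. For $q\in\{1/2,2\}$, it follows that

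$$\rho_{t+1}^q=a_t^q\rho_t^q-(e^{qw_{t+1}}-1),\qquad e^{qw_{t+1}}-1\le5w_{t+1}.$$

Take expectations and sum over $t<n$. Since $a_t$ is independent of $\rho_t$ and $\rho_n\le\rho_0$,

$$(\mathbb Ea_0^q-1)\sum_{t<n}\mathbb E\rho_t^q\le5\,\mathbb E\log L_n .$$

Moreover, $\mathbb Ea_0^q\ge\mathbb Ee^{qZ_1}>1$, and the middle term depends only on $\kappa$ and $q$. Therefore

$$\sum_{t<n}\mathbb E\rho_t^q\le C\,\mathbb E\log L_n,\qquad q\in\{1/2,2\}.\tag{5.4}$$

**Step 2. The upper bound.** Let $x_t=|v_t-G_{t,t}(s)|^2/4$. By Lemma 5.1,

$$x_{t+1}\le\min\big(1,\ rx_t(1-\langle\nu_t,Y_t\rangle^2)\big),$$

where $\nu_t$ is a function of $(v_0,Y_0,\ldots,Y_{t-1})$. By Lemma 5.2 and induction, $x_t$ is stochastically dominated by $\rho_t^2$.

The chain $(\rho_t)$ is monotone and starts from its largest state, so $\mathbb E\rho_t^2$ is nonincreasing. By (5.3) and (5.4),

$$\mathcal E_n\le4\,\mathbb Ex_n\le\frac4n\sum_{t<n}\mathbb E\rho_t^2\le C(\lambda+n^{-1/2}).\tag{5.5}$$

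**Step 3. Derivatives along a great circle.** Let $O$ be a Haar-distributed rotation and $\alpha$ an independent uniform angle. For $\beta\in\mathbb R/2\pi\mathbb Z$, put

$$v_0(\beta)=O(\cos\beta,\sin\beta,0),\qquad v_{t+1}(\beta)=g_{Y_t}(v_t(\beta)).$$

We generate $Y_t$ with density $f_{v_t(\alpha)}$, given $O$, $\alpha$ and the previous observations. Then $((v_t(\alpha),Y_t))_{t\ge0}$ has the law of (3.1). Given $O,Y_0,\ldots,Y_{n-1}$, the conditional density of $\alpha$ is proportional to

$$p(\beta)=\prod_{t<n}f_{v_t(\beta)}(Y_t).$$

For each $\beta$, let $D_t$ be the differential of $g_{Y_t}$ at $v_t(\beta)$, extended by zero in the normal direction. Set $\Pi_{j,t}=D_{t-1}\cdots D_j$, with $\Pi_{t,t}$ the identity of $\mathbb R^3$. Write $\partial_\beta v_t(\beta)=\ell_te_t$, where $\ell_t\geq0$ and $|e_t|=1$. When $\ell_n>0$, define

$$\Gamma_n(\beta)=\frac1{\ell_n}\Big(1+\sum_{j<n}\ell_j^2\max_{j<t\le n}\frac{\|\Pi_{j+1,t}\|}{\ell_t}\Big),$$

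and set $\Gamma_n(\beta)=\infty$ otherwise.

We now compute the differential $D$ of $g_y$ at a point $u$. Write $\mathcal R=\mathcal R_{u,\theta}$ and $u_+=\mathcal Ry$. Moving $u$ with tangent velocity $e$ conjugates $\mathcal R$ by the infinitesimal rotation $\omega=u\times e$. Hence

$$De=\omega\times\mathcal Ry-\mathcal R(\omega\times y)=(\omega-\mathcal R\omega)\times u_+=\sqrt r\,(Te)\times u_+ ,$$

where $T$ is a rotation of the plane $u^\perp$ that does not depend on $y$. On this plane, the singular values of $D$ are therefore $\sqrt r$ and $\sqrt r\,|\langle u,u_+\rangle|$. For a unit tangent vector $e$, we have $|De|^2=r(1-\langle Te,u_+\rangle^2)$.

Put $a_t=\ell_{t+1}/\ell_t$ and $B_t=|\det D_t|/a_t^2$, where the determinant is taken between tangent planes. Given $O$, $\alpha$ and $Y_0,\ldots,Y_{t-1}$, the point $v_{t+1}(\alpha)$ has density $f_{v_t(\alpha)}$. Thus, at $\beta=\alpha$, the pairs $(a_t^2,B_t)$ are i.i.d. with the law of $(r\Lambda,|U|/\Lambda)$. In particular, Step 1 applies to $(\ell_t)$ at $\beta=\alpha$.

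**Step 4. Counting times of bounded distortion.** We show that there is $K\ge1$, depending only on $\kappa$, such that

$$\sum_{t=1}^n\mathbb P(\Gamma_t(\alpha)\le K)\ge c\,\Phi(n).\tag{5.6}$$

In this step, everything is evaluated at $\beta=\alpha$. In the orthonormal frames $(e_t,v_t\times e_t)$,

$$D_t=a_t\begin{pmatrix}1&b_t\\0&\pm B_t\end{pmatrix},\qquad|b_t|\le\frac2{a_t},\qquad B_t\le\frac2{a_t},$$

because $\|D_t\|\le2$. Multiplying these triangular matrices gives, for $t>j$,

$$\|\Pi_{j+1,t}\|\le\frac{\ell_t}{\ell_j}N_j,\qquad N_j=\frac1{a_j}\Big(1+4\sum_{k>j}\frac1{a_k}\prod_{j<i<k}B_i\Big).$$

The variable $N_j$ is independent of $\rho_j$. By Lemma 5.2 and $r>1$, we have $\mathbb Ea_0^{-1/2}\le C$ and $\mathbb EB_0^{1/2}<1$, and the law of $B_0$ depends only on $\kappa$. Subadditivity of the square root then gives $\mathbb EN_j^{1/2}\le C$.

If $w_t>0$, then $\ell_t=L_t$, and so

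$$\Gamma_t^{1/2}\le L_t^{-1/2}\Big(1+\sum_{j<t}(\ell_jN_j)^{1/2}\Big).$$

Also,

$$\sum_{t>j}w_tL_t^{-1/2}\le\int_{L_j}^\infty z^{-3/2}\,dz=2L_j^{-1/2}.$$

Exchanging the sums, and using $\rho_0=1$ and (5.4), we obtain

$$\mathbb E\sum_{t=1}^nw_t\Gamma_t^{1/2}\le2+2\sum_{j<n}\mathbb E\rho_j^{1/2}\,\mathbb EN_j^{1/2}\le C_1\,\mathbb E\log L_n ,$$

where $C_1\geq1$ depends only on $\kappa$. Since $\log L_n=\sum_{t\le n}w_t$, the choice $K=4C_1^2$ and Markov's inequality give

$$\mathbb E\sum_{t=1}^nw_t\mathbf 1_{\{\Gamma_t\le K\}}\ge\tfrac12\,\mathbb E\log L_n .$$

Now (5.6) follows from $w_t\le\log2$ and (5.3).

**Step 5. Bounded distortion forces a macroscopic error.** We show that

$$\mathcal E_n\ge c\,\mathbb P(\Gamma_n(\alpha)\le K).\tag{5.7}$$

Fix $O$ and $Y_0,\ldots,Y_{n-1}$, and let $\beta$ satisfy $\Gamma_n(\beta)\le K$. Taking $t=j+1$ in the maximum that defines $\Gamma_n$, and using $a_j\le2$, we get

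$$1\le K\ell_n,\qquad\sum_{j<n}\ell_j\le2K\ell_n.\tag{5.8}$$

Put $\delta_t=v_t(\beta+h)-v_t(\beta)$. By Rodrigues' formula, $g_y$ is the restriction of a quadratic polynomial with bounded coefficients. The component of $\delta_t$ normal to the sphere at $v_t(\beta)$ has length $|\delta_t|^2/2$. Hence

$$\delta_{t+1}=D_t\delta_t+\eta_t,\qquad|\eta_t|\le C_0|\delta_t|^2,$$

where $C_0$ is an absolute constant. Set $\varepsilon=1/(2(1+4C_0)K)$. We claim that, for $|h|\le\varepsilon/\ell_n$,

$$|\delta_t-h\ell_te_t|\le\tfrac12|h|\ell_t,\qquad0\le t\le n.\tag{5.9}$$

By (5.8), $|h|\le K\varepsilon\le1/2$, so the claim holds for $t=0$. Suppose that it holds for all $j<t$, so that $|\delta_j|\le2|h|\ell_j$. Iterating the recursion gives

$$\delta_t=(\sin h)\,\ell_te_t+\sum_{j<t}\Pi_{j+1,t}\,\eta_j .$$

The definition of $\Gamma_n$ and (5.8) then yield

$$|\delta_t-h\ell_te_t|\le h^2\ell_t(1+4C_0K\ell_n)\le(1+4C_0)K\varepsilon\,|h|\ell_t=\tfrac12|h|\ell_t .$$

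This proves (5.9).

Consider the open arc $I_\beta=\{\beta+h:|h|<\varepsilon/\ell_n\}$, whose length is at most $1$. By (5.8) and (5.9), the likelihood varies by a bounded factor on this arc:

$$|\log p(\beta+h)-\log p(\beta)|\le\kappa\sum_{t<n}|\delta_t|\le4\kappa K\varepsilon\le2\kappa .$$

On the other hand, (5.9) gives $|v_n(\beta+h)-v_n(\beta-h)|\ge|h|\ell_n$. For every $z\in\mathbb R^3$, we thus have

$$|v_n(\beta+h)-z|^2+|v_n(\beta-h)-z|^2\ge\tfrac12h^2\ell_n^2.$$

Averaging over $h$ and inserting the bound on the likelihood, we obtain

$$\int_{I_\beta}|v_n(\beta')-z|^2\,p(\beta')\,d\beta'\ge\frac{e^{-4\kappa}\varepsilon^2}{12}\int_{I_\beta}p(\beta')\,d\beta'.\tag{5.10}$$

The function $\Gamma_n$ is continuous where $\ell_n>0$, and $\Gamma_n\ge1/\ell_n$. So the set $\{\Gamma_n\le K\}$ is compact. Cover it by a minimal finite family of the arcs $I_\beta$. Among any three arcs with a common point, one is contained in the union of the other two. No point therefore lies in more than two arcs of the family. Summing (5.10) over the family gives

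$$\int|v_n(\beta')-z|^2\,p(\beta')\,d\beta'\ge\frac{e^{-4\kappa}\varepsilon^2}{24}\int_{\{\Gamma_n\le K\}}p(\beta')\,d\beta'.$$

Take $z=\mathbb E[v_n(\alpha)\mid Y_0,\ldots,Y_{n-1}]$, divide by $\int p$, and take expectations. This is (5.7).

**Step 6. End of the proof.** By (5.5), (5.6) and (5.7), there are constants $c_2,C_2>0$, depending only on $\kappa$, such that for all $n\geq1$,

$$c_2\Phi(n)\le\sum_{t=1}^n\mathcal E_t\le C_2\Phi(n).$$

Choose an integer $m\geq2$ with $c_2\sqrt m\ge2C_2$. The sequence $(\mathcal E_t)$ is nonincreasing and $\Phi(mn)\ge\sqrt m\,\Phi(n)$. Hence

$$mn\,\mathcal E_n\ge\sum_{n<t\le mn}\mathcal E_t\ge(c_2\sqrt m-C_2)\Phi(n)\ge C_2\Phi(n).$$

This is the required lower bound. The bounds on $\mathcal E_\infty$ follow by letting $n\to\infty$. ∎

### 5.5 Proof of Theorem 3.3

Let $(Y_t)$ be a solution of (2.1). Since $G_{t+1,k+1}=g_{Y_t}\circ G_{t,k}$, continuity gives $v_{t+1}=g_{Y_t}(v_t)$. Thus $((v_t,Y_t))$ satisfies (3.1), with $v_t$ a measurable function of $Y_{t-1}^-$. As explained after (3.1), this determines its distribution, which is stationary and ergodic.

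If $\lambda>0$, Theorem 3.2 gives $\mathcal E_\infty>0$. The variable $v_t$ in (3.1) is then not a function of $Y_{t-1}^-$, and there is no solution.

If $\lambda<0$, then (2.2) holds and Theorem 2.1 applies.

If $\lambda=0$, consider the process (3.1). By stationarity and Theorem 3.2,

$$\mathbb E|v_t-G_{t,k}(s)|^2\le Ck^{-1/2}.$$

So $v_t$ is the $\mathbb L^2$ limit of $G_{t,k}(s)$, and in particular a function of $Y_{t-1}^-$. Conditioning (3.1) on $Y_{t-1}^-$ gives (2.1). ∎

### 5.6 Proof of Corollary 2.2

If (1.1) holds with $\gamma>\gamma_\kappa$, the terms of the series are bounded. Hence

$$\limsup_{k\to\infty}\frac1k\sum_{i=1}^k\log r_i\le\log\frac2\gamma<2J(\kappa),$$

and Theorem 2.1 applies.

If $0<\gamma<\gamma_\kappa$, choose a constant angle with $1/\gamma_\kappa<1-\cos\theta<1/\gamma$. This is possible because $1/\gamma_\kappa<1$. The series (1.1) then converges, whereas $r>e^{2J(\kappa)}$, so that $\lambda>0$. By Theorem 3.3, there is no solution. ∎
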